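\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\title{On Learning Non-Monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a nonnegative submodular function on $n$ elements can be learned from random examples drawn from an arbitrary distribution. Monotone functions and symmetric functions can be learned efficiently within a factor $O(\sqrt n)$, but for general functions known results give only $O(n^2)$. Our main result is a polynomial-time algorithm that learns every nonnegative submodular function within a factor $O(n)$. It makes no queries, and its hypothesis is submodular. The algorithm rests on a scaling condition of the kind used to build coresets for regularized loss minimization: every weighted sum of labels contains a hidden regularizer, which bounds each individual label through features that can be computed without the labels. We also show that no learner with polynomially many examples achieves a factor $n^{1-\Omega(1)}$, whatever its running time. So the optimal factor is $n^{1-o(1)}$, with or without a bound on computation.
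\end{abstract}

\section{Introduction}

We study the problem of learning a submodular function from random examples. Let $V$ be a set of $n$ elements. A function $f:2^V\to\R_{\ge0}$ is \emph{submodular} if
\begin{align}
f(S\cup T)+f(S\cap T)\le f(S)+f(T)\qquad\text{for all }S,T\subseteq V .
\end{align}
The learner receives sets $S_1,\dots,S_m$, drawn independently from an unknown distribution $D$, together with labels $y_i=f(S_i)$. With probability at least $1-\delta$ it must output a hypothesis $h$ such that
\begin{align}
\label{eq:pmac}
\Pr_{S\sim D}\big[f(S)\le h(S)\le \alpha f(S)\big]\ge 1-\eps .
\end{align}
This is the PMAC (probably mostly approximately correct) model of Balcan and Harvey~\cite{BH}, and $\alpha$ is the \emph{factor} of the learner. The question is how small $\alpha$ can be when the number of examples and the running time are polynomial in $n$, $1/\eps$ and $1/\delta$. What is known depends on the class of functions:
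\begin{description}
\item[Monotone functions:] These include coverage functions and matroid rank functions. A factor $O(\sqrt n)$ is achievable in polynomial time, and a factor $\tilde\Omega(n^{1/3})$ is necessary~\cite{BH}.
\item[Symmetric functions:] These include undirected cut functions. A factor $O(\sqrt n)$ is again achievable in polynomial time~\cite{BHI}.
\item[General functions:] These include directed cut functions and the energies of attractive Markov random fields. Every such function that vanishes on $\emptyset$ and $V$ is within a factor $n^2/4$ of the cut function of a directed graph on $V$, and this is tight~\cite{DDSSS}. Together with the reduction to halfspace learning in~\cite{BH}, this gives a factor $O(n^2)$. We know of no better published bound.
\end{description}

All three upper bounds work because $f$ or $f^2$ is close to a linear function of polynomially many fixed features. A richer set of features is given by \emph{stars}, which are directed hyperedges with a single head or a single tail. But there are exponentially many stars, and choosing the best one for a sample amounts to fitting a disjunction to noisy data. So it would not be enough to know that a good combination of stars exists. The learner has to find one, and it cannot evaluate $f$ on sets of its own choice.

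Our approach has a parallel in the work of Curtin, Im, Moseley, Pruhs and Samadian on coresets for regularized loss minimization~\cite{CIMPS}. They combine two inequalities: the objective is at least the regularizer, and, under a \emph{scaling condition}, the regularizer bounds the loss of every single point. It follows that no point carries a large share of the objective, whatever the hypothesis. We let the unknown function $f$ play the role of the hypothesis, and a weighted sum of labels $\sum_i\mu_if(S_i)$ play the role of the objective. This objective has no regularization term, but we show that it always contains one.

\medskip
\noindent\textbf{Our Results:}
In Section~\ref{sec:scaling} we compute, from the sets $S_i$ and the weights $\mu_i$ alone, a nonnegative feature map $\phi$ with $2n$ coordinates. For every nonnegative submodular $f$ that vanishes on $\emptyset$ and $V$, there is a vector $\rho(f)\ge0$ with
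\begin{align*}
\norm{\rho(f)}_1\le 4\sum_i\mu_if(S_i)
\qquad\text{and}\qquad
f(S_i)\le\langle\phi(S_i),\rho(f)\rangle\quad\text{for all }i .
\end{align*}
Here $\norm{\rho(f)}_1$ is the regularizer and the second inequality is the scaling condition. Each feature has weighted sum at most $2n$ over the sample and is a combination of fewer than $n$ stars. This narrows the search for a useful star to $2n^2$ candidates.

Section~\ref{sec:ub} contains our main result: all nonnegative submodular functions can be PMAC-learned in polynomial time within a factor $O(n)$, from $\tilde O(n^3/\eps)$ examples. The learner repeatedly reweights the examples and picks a star from the resulting candidates. It then keeps only a coreset of the chosen stars, which makes the hypothesis generalize.

In Section~\ref{sec:lb} we show that for every fixed $\gamma\in(0,1/2)$, a learner with $2^{n^\gamma}$ examples cannot achieve the factor $n^{1-2\gamma}$. Thus the optimal exponent, previously known only to lie between $1/3$ and $2$, is $1$. We do not determine the remaining $n^{o(1)}$ factor.

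\medskip
\noindent\textbf{Related Work on Submodular Functions:}
The closest earlier results are those of \cite{BH,BHI,DDSSS} described above. Goemans, Harvey, Iwata and Mirrokni~\cite{GHIM} approximate a monotone function on all sets within a factor $O(\sqrt n\log n)$ using value queries; see also~\cite{SF}. Non-monotone functions can be learned with small additive error under product distributions~\cite{CKKL,FV}. Kenneth and Krauthgamer~\cite{KK} and Bao, Cai, Chen, He and Zhang~\cite{BCCHZ} sparsify sums of general nonnegative submodular functions. In that problem each summand can be evaluated on any set.

Several of our tools are borrowed. Sampling by sensitivity was developed in~\cite{LS,FL}. The envelope in Section~\ref{sec:prelim} extends the pairwise minimum cuts of~\cite{DDSSS,KK}, and satisfies the inequality of Schrijver's linking systems~\cite{Schrijver}. Our balanced weights are an analogue of Lewis weights~\cite{CP}, and the reweighting loop is Young's method for mixed packing and covering~\cite{Young}. The lower bound subtracts a modular term from a coverage function, as the matroids of~\cite{BH} do. It combines this with the cross-intersecting approximators used in monotone circuit complexity~\cite{Razborov,BU,Jukna}.

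\section{Preliminaries}
\label{sec:prelim}

We call $f$ \emph{normalized} if it is nonnegative and submodular with $f(\emptyset)=f(V)=0$. A set is \emph{proper} if it is neither $\emptyset$ nor $V$. Given sets $S_1,\dots,S_m$, weights $\mu_1,\dots,\mu_m$ and a set function $g$, we write $\mu(g)=\sum_i\mu_ig(S_i)$. Labels and weights are rational, and running times may depend polynomially on their bit length.

\begin{observation}
\label{obs:normalize}
At the cost of replacing $n$ by $n+2$, a learner may assume that $f$ is normalized and that $D$ is supported on proper sets.
\end{observation}
\begin{proof}
Let $V'=V\cup\{s,t\}$ for two new elements. Put $f'(T)=f(T\cap V)$ for proper $T\subset V'$, and $f'(\emptyset)=f'(V')=0$. Submodularity only needs checking for incomparable pairs. Both sets of such a pair are proper, so lowering the values at $\emptyset$ and $V'$ does no harm. Replace each example $S$ by $S\cup\{s\}$, and a hypothesis $h$ by $S\mapsto h(S\cup\{s\})$.
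\end{proof}

An \emph{arc} is an ordered pair $(u,v)$ of distinct elements, and $S$ \emph{cuts} it if $u\in S$ and $v\notin S$. A \emph{star} $\sigma$ is a nonempty set of arcs with a common tail or a common head. We put $\sigma(S)=1$ if $S$ cuts an arc of $\sigma$, and $\sigma(S)=0$ otherwise. This is the cut function of a directed hyperedge, so it is submodular. There are at most $n2^n\le4^n$ stars.

The \emph{envelope} of a normalized $f$ is defined on pairs of disjoint sets by
\begin{align*}
\psi(X,Y)=\min\{f(T): X\subseteq T\subseteq V\setminus Y\}.
\end{align*}
It is nondecreasing in both arguments, it vanishes if either is empty, and $\psi(S,V\setminus S)=f(S)$. We write $u$ for $\{u\}$.

\begin{observation}
\label{obs:envelope}
Let $X,Y$ be disjoint, $u\in X$ and $v\in Y$. Then:
\begin{enumerate}
\item[(a)] $\psi(u,\cdot)$ is submodular;
\item[(b)] $\psi(X,Y)-\psi(X,Y\setminus v)\ge\psi(u,Y)-\psi(u,Y\setminus v)$;
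\item[(c)] $\psi(X,Y)\le\psi(X\setminus u,Y)+\psi(u,Y)$.
\end{enumerate}
\end{observation}
\begin{proof}
Taking the union and the intersection of two minimizers shows that
\begin{align*}
\psi(X_1\cup X_2,Y_1\cap Y_2)+\psi(X_1\cap X_2,Y_1\cup Y_2)\le\psi(X_1,Y_1)+\psi(X_2,Y_2).
\end{align*}
For (a) take $X_1=X_2=u$. For (b) take the pairs $(X,Y)$ and $(u,Y\setminus v)$. For (c) take $(X\setminus u,Y)$ and $(u,Y)$.
\end{proof}

\begin{theorem}[Chernoff bounds, see \cite{MU}]
\label{thm:chernoff}
Let $Z$ be a sum of independent random variables in $[0,1]$, with mean $\theta$. Then $\Pr[|Z-\theta|\ge\theta/2]\le2e^{-\theta/12}$, and $\Pr[Z\ge x]\le2^{-x}$ for every $x\ge6\theta$.
\end{theorem}

\section{A Scaling Condition for Submodular Functions}
\label{sec:scaling}

\begin{theorem}
\label{thm:scaling}
Given proper sets $S_1,\dots,S_m$ and positive weights $\mu$, one can compute in polynomial time a list $\cL$ of at most $2n^2$ stars, and a map $\phi:2^V\to\R_{\ge0}^{2n}$, with the following properties.
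\begin{enumerate}
\item Every $\sigma\in\cL$ has $\mu(\sigma)>0$. Every coordinate $g$ of $\phi$ is a nonnegative combination of stars in $\cL$ and has $\mu(g)\le2n$.
\item For every normalized $f$ there is $\rho(f)\in\R_{\ge0}^{2n}$ such that $\norm{\rho(f)}_1\le4\mu(f)$, and $f(S_i)\le\langle\phi(S_i),\rho(f)\rangle$ for all $i$.
\end{enumerate}
\end{theorem}

We construct the features, then the regularizer, and then verify the scaling condition.

\subsection{The Features}

Let $E$ be the set of arcs cut by at least one $S_i$, and let $k=\lceil\log_2n\rceil$. For positive arc weights $w=(w_{uv})_{(u,v)\in E}$ define
\begin{align*}
p_{uv}&=\sum_{i:\ S_i\text{ cuts }(u,v)}\mu_i\,\frac{w_{uv}^k}{\sum_{u'\in S_i}w_{u'v}^k},
&
\phi_v(S)&=\max\{w_{uv}:(u,v)\in E\text{ is cut by }S\},
\end{align*}
where an empty maximum is $0$. We call $w_{uv}p_{uv}$ the \emph{share} of the arc $(u,v)$. The first step is to make all shares nearly equal.

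\begin{lemma}
\label{lem:balance}
One can compute in polynomial time weights $w$ for which every share lies in $[1/2,1]$. For these weights, $\mu(\phi_v)\le2n$ for all $v$.
\end{lemma}
\begin{proof}
For at most $n$ positive numbers $a_u$, H\"older's inequality gives
$\sum a_u^k\le n^{1/(k+1)}(\sum a_u^{k+1})^{k/(k+1)}$. As $n^{1/(k+1)}\le2$, it follows that $\sum a_u^{k+1}/\sum a_u^k\ge\frac12\max_u a_u$. So whenever all shares are at most $1$,
\begin{align}
\label{eq:mean}
\mu(\phi_v)\le2\sum_{i:\ v\notin S_i}\mu_i\frac{\sum_{u\in S_i}w_{uv}^{k+1}}{\sum_{u\in S_i}w_{uv}^k}
=2\sum_{u:\ (u,v)\in E}w_{uv}p_{uv}\le2n .
\end{align}

Let $q_{uv}$ be the total weight of the sets that cut $(u,v)$, and start from $w_{uv}=1/q_{uv}$. Since $p_{uv}\le q_{uv}$, all shares are at most $1$. While some arc has share below $1/2$, multiply its weight by $1+\frac1{2(k+1)}$. This multiplies its share by at most $(1+\frac1{2(k+1)})^{k+1}<2$, and increases no other share. Hence all shares stay at most $1$. By \eqref{eq:mean} we always have $q_{uv}w_{uv}\le\mu(\phi_v)\le2n$, so each weight is raised $O(\log^2n)$ times.
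\end{proof}

Fix these weights. Let $\theta_1<\theta_2<\cdots$ be the distinct weights of the arcs of $E$ with head $v$, and let $\theta_0=0$. Then
\begin{align*}
\phi_v=\sum_j(\theta_j-\theta_{j-1})\,\sigma_{v,j},
\qquad\text{where }\sigma_{v,j}=\{(u,v)\in E:w_{uv}\ge\theta_j\}.
\end{align*}
We put all the stars $\sigma_{v,j}$ into $\cL$.

Next we apply Lemma~\ref{lem:balance} to the complements $V\setminus S_i$. This gives weights $\bar w_{vu}$ on the reversed arcs, and features
\begin{align*}
\bar\phi_u(S)=\max\{\bar w_{vu}:(u,v)\in E\text{ is cut by }S\}
\end{align*}
with $\mu(\bar\phi_u)\le2n$. In the same way, $\bar\phi_u$ is a nonnegative combination of fewer than $n$ stars with tail $u$, which we add to $\cL$. Every star in $\cL$ is a nonempty subset of $E$. So $\phi=\big((\bar\phi_u)_{u\in V},(\phi_v)_{v\in V}\big)$ has the first property of Theorem~\ref{thm:scaling}.

\subsection{The Regularizer}

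Fix a normalized $f$ with envelope $\psi$. The quantities below are used only in the analysis. Fix an order of $V$ for breaking ties. For each $u$, sort the elements $v$ with $(u,v)\in E$ by increasing $w_{uv}$, and let $B_{uv}$ be the set of those that precede $v$. Define
\begin{align*}
x_{uv}=\psi(u,B_{uv}\cup v)-\psi(u,B_{uv})\ge0,
\qquad
\rho_u=\sum_{v:\ (u,v)\in E}\frac{x_{uv}}{w_{uv}} .
\end{align*}
Define $\bar\rho_v$ in the same way from the weights $\bar w$ and the normalized function $S\mapsto f(V\setminus S)$, whose envelope is $(Y,X)\mapsto\psi(X,Y)$. We take $\rho(f)=\big((\rho_u)_{u\in V},(\bar\rho_v)_{v\in V}\big)$.

\begin{lemma}
\label{lem:regularizer}
$\norm{\rho(f)}_1\le4\mu(f)$.
\end{lemma}
\begin{proof}
Let $S$ be one of the sets $S_i$. We first show that
\begin{align}
\label{eq:clocks}
f(S)\ge\sum_{v\notin S}\ \sum_{u\in S}x_{uv}\,\frac{w_{uv}^k}{\sum_{u'\in S}w_{u'v}^k}.
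\end{align}
Draw independent exponential random variables $\xi_u$ of mean $1$, for $u\in S$. Give each $v\notin S$ the score $\max_{u\in S}w_{uv}^k/\xi_u$, and let $u(v)$ be the maximizer, which is almost surely unique. The variable $\xi_u/w_{uv}^k$ is exponential with rate $w_{uv}^k$, so $\Pr[u(v)=u]=w_{uv}^k/\sum_{u'\in S}w_{u'v}^k$.

Sort $V\setminus S$ by increasing score, breaking ties by the fixed order, and let $Y_v$ be the set of elements that precede $v$. If $v'\in Y_v$ and $u=u(v)$, then
\begin{align*}
w_{uv'}^k/\xi_u\le\operatorname{score}(v')\le\operatorname{score}(v)=w_{uv}^k/\xi_u .
\end{align*}
Thus $w_{uv'}\le w_{uv}$. In case of equality the two scores are equal, so $v'$ precedes $v$ in the fixed order. This shows that $Y_v\subseteq B_{u(v)v}$. Therefore
\begin{align*}
f(S)&=\sum_{v\notin S}\big[\psi(S,Y_v\cup v)-\psi(S,Y_v)\big]&&\text{telescoping}\\
&\ge\sum_{v\notin S}\big[\psi(u(v),Y_v\cup v)-\psi(u(v),Y_v)\big]&&\text{by Observation~\ref{obs:envelope}(b)}\\
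&\ge\sum_{v\notin S}x_{u(v)v}&&\text{by Observation~\ref{obs:envelope}(a)}.
\end{align*}
Taking expectations proves \eqref{eq:clocks}.

Now sum \eqref{eq:clocks} over the sample with weights $\mu_i$. Since every share is at least $1/2$,
\begin{align*}
\mu(f)\ge\sum_{(u,v)\in E}x_{uv}p_{uv}\ge\frac12\sum_{(u,v)\in E}\frac{x_{uv}}{w_{uv}}=\frac12\sum_u\rho_u .
\end{align*}
The same argument for the complements gives $\mu(f)\ge\frac12\sum_v\bar\rho_v$.
\end{proof}

\begin{lemma}
\label{lem:peel}
Every set $S$ of the sample satisfies $f(S)\le\sum_{u\in S}\rho_u\bar\phi_u(S)+\sum_{v\notin S}\bar\rho_v\phi_v(S)$.
\end{lemma}
\begin{proof}
Put $a_u=\bar\phi_u(S)$ for $u\in S$, and $a_v=\phi_v(S)$ for $v\notin S$. Start from $(X,Y)=(S,V\setminus S)$, and delete the elements one at a time in nonincreasing order of $a$. The value $\psi(X,Y)$ falls from $f(S)$ to $0$, and we bound each drop.

Suppose that $u\in X$ is deleted. Every $v\in Y$ has $w_{uv}\le a_v\le a_u$. So $Y$ is contained in $B=\{v:(u,v)\in E,\ w_{uv}\le a_u\}$, which is an initial segment of the order that defines the $x_{uv}$. By Observation~\ref{obs:envelope}(c), the drop is at most
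\begin{align*}
\psi(u,Y)\le\psi(u,B)=\sum_{v\in B}x_{uv}\le a_u\sum_{v\in B}\frac{x_{uv}}{w_{uv}}\le a_u\rho_u .
\end{align*}
If $v\in Y$ is deleted, then every $u\in X$ has $\bar w_{vu}\le a_u\le a_v$. The same computation for the complemented function bounds the drop by $a_v\bar\rho_v$.
\end{proof}

Lemmas~\ref{lem:regularizer} and~\ref{lem:peel} give the second property, which completes the proof of Theorem~\ref{thm:scaling}. The learner uses the theorem in the following form.

\begin{corollary}
\label{cor:weak}
Let $f$ be normalized, and let $\mu,\nu$ be positive weights on the sample with $\mu(f)=\nu(f)=1$. The list $\cL$ computed from $\mu$ contains a star $\sigma$ with $\nu(\sigma)\ge\mu(\sigma)/(8n)$.
\end{corollary}
\begin{proof}
The function $g=\langle\phi,\rho(f)\rangle$ is a nonnegative combination of stars in $\cL$. It satisfies $\nu(g)\ge\nu(f)=1$ and $\mu(g)\le2n\norm{\rho(f)}_1\le8n$. If every star in $\cL$ had $\nu(\sigma)<\mu(\sigma)/(8n)$, we would get $\nu(g)<1$.
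\end{proof}

\section{Upper Bound for Polynomial-Time Learning}
\label{sec:ub}

\begin{theorem}
\label{thm:ub}
Nonnegative submodular functions on $n$ elements can be PMAC-learned within the factor $204(n+2)$, under every distribution, in polynomial time from
\begin{align*}
m=O\Big(\frac{n^3}{\eps}\log\frac{n+2}{\eps\delta}\Big)
\end{align*}
examples. The hypothesis is nonnegative and submodular, and can be evaluated in polynomial time.
\end{theorem}

By Observation~\ref{obs:normalize} we assume that $f$ is normalized, that all examples are proper, and that $n\ge2$. We aim for the factor $204n$. We first fit the sample with a combination of stars, and then shrink this combination.

\begin{lemma}
\label{lem:fit}
From $m\ge2$ labeled examples one can compute in polynomial time a nonnegative combination of stars $h_1$ such that $y_i/2\le h_1(S_i)\le34n\,y_i$ for all $i$.
\end{lemma}
\begin{proof}
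First suppose that all labels are positive. Let $L=\lceil\log_2m\rceil$. We maintain a combination of stars $g$, initially $0$, and numbers $P_i,Q_i$, initially $1$. Write $z_i=g(S_i)/y_i$, $P=\sum_iP_i$ and $Q=\sum_iQ_i$. While $\min_iz_i<L$, perform the following round.
\begin{enumerate}
\item Put $\mu_i=P_i/(Py_i)$ and $\nu_i=Q_i/(Qy_i)$, so that $\mu(f)=\nu(f)=1$.
\item Compute the list $\cL$ for $\mu$, and choose $\sigma\in\cL$ that maximizes $\nu(\sigma)/\mu(\sigma)$.
\item Let $c=\min\{y_i:\sigma(S_i)=1\}$ and $d_i=c\,\sigma(S_i)/y_i\in[0,1]$.
\item Add $c\sigma$ to $g$, multiply each $P_i$ by $1+d_i$, and multiply each $Q_i$ by $1-d_i/2$.
\end{enumerate}
A round multiplies $P$ by $1+c\mu(\sigma)$ and $Q$ by $1-c\nu(\sigma)/2$. So it changes $\ln P+16n\ln Q$ by at most $c\mu(\sigma)-8nc\,\nu(\sigma)$, which is nonpositive by Corollary~\ref{cor:weak}. Thus $PQ^{16n}\le m^{16n+1}$ throughout.

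For $d\in[0,1]$ we have $1+d\ge2^d$ and $1-d/2\ge2^{-d}$. Hence $P_i\ge2^{z_i}$ and $Q_i\ge2^{-z_i}$, and so
\begin{align*}
\max_iz_i\le16n\min_iz_i+(16n+1)L .
\end{align*}
At the start of a round the right side is at most $(32n+1)L$. So at its end, $\max_iz_i\le(32n+1)L+1\le33nL$. Each round raises some $z_i$ by exactly $1$, so there are at most $33nmL$ rounds. Each $P_i$ and $Q_i$ is a product of that many short rationals, so all numbers have polynomial length. On termination, $h_0=g/L$ satisfies $y_i\le h_0(S_i)\le33n\,y_i$.

Now allow zero labels. If all labels are zero, take $h_1=0$. Otherwise let $y^*$ be the smallest positive label, and let $\tau=y^*/(66nm)$. Adding $\tau$ to $f$ on all proper sets gives another normalized function, so we can compute $h_0$ for the labels $y_i+\tau$. Obtain $h_1$ from $h_0$ by deleting every star that equals $1$ on some example with $y_i=0$. Then $h_1$ vanishes on those examples. The deleted coefficients sum to at most $33nm\tau=y^*/2$. So every other example has $y_i/2\le h_1(S_i)\le33n(y_i+\tau)\le34n\,y_i$.
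\end{proof}

The number of stars in $h_1$ may exceed the number of examples, so we replace $h_1$ by a coreset. The sensitivity bound in the next proof is the one of~\cite{KK}, specialized to stars.

\begin{lemma}
\label{lem:coreset}
Let $T=\lceil12n^2\ln(4m/\delta)\rceil$. One can sample in polynomial time a nonnegative combination $h_2$ of at most $T$ stars such that, with probability at least $1-\delta/2$, we have $\frac12h_1(S_i)\le h_2(S_i)\le\frac32h_1(S_i)$ for all $i$.
\end{lemma}
\begin{proof}
We may assume that $h_1\ne0$. Write $h_1=\sum_jc_j\sigma_j$ with $c_j>0$. For an arc $a$, let $H_a$ be the sum of the $c_j$ with $a\in\sigma_j$. Put $s_j=\sum_{a\in\sigma_j}c_j/H_a$ and $Z=\sum_js_j$. Each arc contributes at most $1$ to $Z$, so $Z\le n^2$. If $\sigma_j(S)=1$, then $S$ cuts some $a\in\sigma_j$, and $h_1(S)\ge H_a$. Hence $c_j\sigma_j(S)\le s_jh_1(S)$ for every $S$.

Let $h_2$ be the sum of $T$ independent terms, each equal to $\frac{Z}{Ts_j}c_j\sigma_j$ with probability $s_j/Z$. Then $h_2(S_i)$ has mean $h_1(S_i)$, and each term contributes between $0$ and $Zh_1(S_i)/T$ to it. If $h_1(S_i)=0$ there is nothing to prove. Otherwise, by Theorem~\ref{thm:chernoff}, the claim fails for $i$ with probability at most $2e^{-T/(12Z)}\le\delta/(2m)$.
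\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The learner outputs $h=4h_2$. With probability at least $1-\delta/2$ it satisfies $y_i\le h(S_i)\le204n\,y_i$ for all $i$.

Define the \emph{error set} of a hypothesis $h$ as the collection of all $S$ that violate $f(S)\le h(S)\le204nf(S)$. We count the error sets of combinations of $T$ stars. There are at most $4^{nT}$ choices of the stars. Given the stars, the error set is determined by the signs of $N=2^{n+1}$ affine functions of the $T$ coefficients. The number of sign patterns is at most the number of faces in an arrangement of $N$ hyperplanes in $\R^T$, which is at most $\sum_{j\le T}2^j\binom Nj\le(2N+1)^T$. So there are at most $2^{(3n+3)T}$ error sets, and this collection does not depend on the sample.

A fixed error set of probability more than $\eps$ contains no example with probability at most $e^{-\eps m}$. For the stated $m$ we have $2^{(3n+3)T}e^{-\eps m}\le\delta/2$. So \eqref{eq:pmac} holds with probability at least $1-\delta$.
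\end{proof}

The target need only be close to submodular.

\begin{corollary}
Let $\beta\ge1$ be given. Suppose that the target $\tilde f$ satisfies $f\le\tilde f\le\beta f$ for some nonnegative submodular $f$. Then $\tilde f$ can be PMAC-learned within a factor $O(\beta n)$ from the same number of examples, in time that is also polynomial in $\beta$.
\end{corollary}
\begin{proof}
Normalizing both functions, or adding $\tau$ to both on proper sets, preserves the assumption. Submodularity of the target enters only through Corollary~\ref{cor:weak}. The function $g=\beta\langle\phi,\rho(f)\rangle$ is at least $\tilde f$ on the sample, and $\mu(g)\le8\beta n\,\mu(\tilde f)$. So Corollary~\ref{cor:weak} and Lemma~\ref{lem:fit} hold for $\tilde f$ with $\beta n$ in place of $n$. Lemma~\ref{lem:coreset} and the count of error sets do not depend on the factor.
\end{proof}

\section{General Lower Bound on the Learning Factor}
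\label{sec:lb}

We now show that the exponent in Theorem~\ref{thm:ub} cannot be improved.

\begin{theorem}
\label{thm:lb}
Fix $\gamma\in(0,1/2)$, and let $n$ be sufficiently large. No algorithm that sees at most $2^{n^\gamma}$ examples PMAC-learns all nonnegative submodular functions within the factor $n^{1-2\gamma}$, with $\eps=1/4$ and $\delta=1/2$.
\end{theorem}

We construct many sets whose values can be made low or high independently of each other. In this section, constants in asymptotic notation depend on $\gamma$.

\subsection{The Sets}

We may assume that $n$ is even, since $f$ can ignore one element. Split $V$ into halves $A$ and $B$ of size $N=n/2$. Put
\begin{align*}
t=\lceil1/\gamma\rceil,\qquad \ell=2t^{t+1},\qquad M=4^{\lceil n^\gamma\rceil},\qquad
\pi=\frac{N^{-1/(t+1)}}{\ell},\qquad b=2\ell\log_2M .
\end{align*}
We assign to each $z\in V$ a set of indices $I_z\subseteq[M]$. For $j\in[M]$ let
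\begin{align*}
X_j=\{u\in A:j\in I_u\},\qquad Y_j=\{v\in B:j\in I_v\},\qquad T_j=X_j\cup(B\setminus Y_j).
\end{align*}

\begin{lemma}
\label{lem:design}
The sets $I_z$ can be chosen so that:
\begin{enumerate}
\item[(a)] $|X_j|,|Y_j|\ge\pi N/2$ for all $j$;
\item[(b)] $|X_i\cap X_j|\le\pi N/(4t)$ for all $i\ne j$;
\item[(c)] for every $U\subseteq[M]$ with $|U|\le\ell$, at most $b$ elements $z$ have $|I_z\cap U|>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each index into each $I_z$ independently with probability $\pi$, and apply Theorem~\ref{thm:chernoff}. Property (a) fails with probability at most $4Me^{-\pi N/12}$. As $\pi\le1/(24t)$, property (b) fails with probability at most $M^22^{-\pi N/(4t)}$. Both bounds tend to $0$, since $\pi N=\Omega(n^{1-\gamma})$ and $\log M=O(n^\gamma)$.

For (c) it suffices to consider $|U|=\ell$. An element has $|I_z\cap U|>t$ with probability at most $(\ell\pi)^{t+1}=1/N$, so the expected number of such elements is at most $2$. Hence (c) fails with probability at most $M^\ell2^{-b}=M^{-\ell}$.
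\end{proof}

\subsection{The Functions}

Fix $C\subseteq[M]$. We build a function that is low on $T_j$ exactly when $j\in C$.

Let $\cU$ be the collection of subsets of $C$ of size at most $t$, including $\emptyset$. A \emph{family} is a subset of $\cU$. For a family $\cK$, let
\begin{align*}
\cK^*=\{J\in\cU:J\cap K\ne\emptyset\text{ for all }K\in\cK\}.
\end{align*}
Families of this form are \emph{closed}. An intersection of two closed families is closed, and every family $\cJ$ is contained in the closed family $\cJ^{**}$.

A family $\cJ$ \emph{depends only on} $U\subseteq C$ if, for all $J\in\cU$, we have $J\in\cJ$ exactly when $J\cap U\in\cJ$. It is \emph{simple} if it is upward closed within $\cU$ and depends only on a set of at most $\ell$ indices.

\begin{observation}
\label{obs:simple}
Closed families, and unions of two closed families, are simple.
\end{observation}
\begin{proof}
The family $\cK^*$ is upward closed. Grow a tree from the root $\emptyset$ as follows. At a node $J'\notin\cK^*$ with $|J'|<t$, choose $K\in\cK$ disjoint from $J'$, and create the children $J'\cup\{i\}$ for $i\in K$. There are at most $t^t$ leaves, so their union $U$ has size at most $t^{t+1}=\ell/2$.

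Let $J\in\cK^*$. A node $J'\subseteq J$ that is not in $\cK^*$ has fewer than $t$ elements, and has a child contained in $J$. So $J$ contains a leaf that lies in $\cK^*$, and hence $J\cap U\in\cK^*$. Thus $\cK^*$ depends only on $U$. A union of two closed families depends only on the union of their two sets.
\end{proof}

For a family $\cJ$, let $A(\cJ)$ be the set of $u\in A$ such that $I_u$ contains a member of $\cJ$. Let $\eta=\frac18(2\ell)^{-(t+1)}$, and define
\begin{align*}
c_{\cJ}(J)&=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbf 1[I\in\cJ]\qquad\text{for }J\in\cU,\\
\Gamma_A(\cJ)&=\sum_{u\in A}\ \sum_{J\in\cU,\ J\subseteq I_u}c_{\cJ}(J),
\qquad\qquad
G(\cJ)=\sum_{J\in\cU}c_{\cJ}(J)\,\eta^{|J|}.
\end{align*}
Both $\Gamma_A$ and $G$ are linear in the indicator vector of $\cJ$, so they are modular. The first is a truncated inclusion--exclusion estimate of $|A(\cJ)|$. The second will reward enlarging a family.

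\begin{lemma}
\label{lem:modular}
Let $\Delta=b(2\ell)^{t+1}$, and let $\cJ,\cJ'$ be simple. Then:
\begin{enumerate}
\item[(a)] $\big|\Gamma_A(\cJ)-|A(\cJ)|\big|\le\Delta$;
\item[(b)] $|G(\cJ)|\le2$;
\item[(c)] if $\cJ\subsetneq\cJ'$, then $G(\cJ')-G(\cJ)\ge\eta^t/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cJ$ depend only on $U$, where $|U|\le\ell$. If $J$ contains an index outside $U$, the terms of $c_{\cJ}(J)$ cancel in pairs. Also $|c_{\cJ}(J)|\le2^{|J|}$. Therefore
\begin{align}
\label{eq:coeff}
\sum_{|J|=s}|c_{\cJ}(J)|\le(2\ell)^s\qquad\text{for }0\le s\le t .
\end{align}
Since $2\ell\eta\le1/2$, this proves (b).

If $|I_u\cap U|\le t$, then by M\"obius inversion $u$ contributes $\mathbf 1[I_u\cap U\in\cJ]$ to $\Gamma_A(\cJ)$. This equals $\mathbf 1[u\in A(\cJ)]$, because $\cJ$ is upward closed and depends only on $U$. By Lemma~\ref{lem:design}(c) there are at most $b$ other elements. By \eqref{eq:coeff}, each causes an error of at most $1+\sum_{s\le t}(2\ell)^s\le(2\ell)^{t+1}$. This proves (a).

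For (c), let $s$ be the smallest size of a member of $\cJ'\setminus\cJ$. The difference $c_{\cJ'}(J)-c_{\cJ}(J)$ is $0$ when $|J|<s$, and is $\mathbf 1[J\in\cJ'\setminus\cJ]$ when $|J|=s$. Applying \eqref{eq:coeff} to both families,
\begin{align*}
G(\cJ')-G(\cJ)\ge\eta^s-2\sum_{r>s}(2\ell\eta)^r\ge\eta^s\big(1-4(2\ell)^{s+1}\eta\big)\ge\eta^t/2 .
\end{align*}
\end{proof}

Let $\Lambda=4\Delta/\eta^t$. Both $\Delta$ and $\Lambda$ are $O(n^\gamma)$. For $X\subseteq A$ and a family $\cJ$, put
\begin{align*}
\Phi_A(X,\cJ)=|X\cup A(\cJ)|-\Gamma_A(\cJ)-\Lambda G(\cJ)+\Delta+2\Lambda .
\end{align*}
This is an integer, because $\Delta$ and $1/\eta$ are integers. By Lemma~\ref{lem:modular}, for simple $\cJ$,
\begin{align}
\label{eq:sandwich}
|X\setminus A(\cJ)|\le\Phi_A(X,\cJ)\le|X\setminus A(\cJ)|+2\Delta+4\Lambda .
\end{align}
Define $B(\cK)$, $\Gamma_B$ and $\Phi_B$ in the same way on the other half. Call a pair $(\cJ,\cK)$ \emph{admissible} if both families are closed and every member of $\cJ$ intersects every member of $\cK$. The pair consisting of $\cU$ and the empty family is admissible. Finally, define
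\begin{align*}
f_C(S)=\min_{(\cJ,\cK)\text{ admissible}}\big[\Phi_A(S\cap A,\cJ)+\Phi_B(B\setminus S,\cK)\big].
\end{align*}

\begin{lemma}
\label{lem:submodular}
The function $f_C$ is submodular and takes values in $\{0,1,\dots,n\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich}, $f_C\ge0$. The admissible pair just mentioned gives $f_C\le N+4\Delta+8\Lambda\le n$.

The term $|X\cup A(\cJ)|$ is a coverage function of the pair $(X,\cJ)$, and the rest of $\Phi_A$ is modular. So
\begin{align}
\label{eq:joint}
\Phi_A(X\cup X',\cJ\cup\cJ')+\Phi_A(X\cap X',\cJ\cap\cJ')\le\Phi_A(X,\cJ)+\Phi_A(X',\cJ').
\end{align}
Let $\cJ,\cJ'$ be closed. We claim that \eqref{eq:joint} remains true when $\cJ_0=\cJ\cup\cJ'$ is replaced by $\cJ_0^{**}$. Both families are simple, by Observation~\ref{obs:simple}. If they differ, then Lemma~\ref{lem:modular} gives, for every $W\subseteq A$,
\begin{align*}
\Phi_A(W,\cJ_0^{**})-\Phi_A(W,\cJ_0)\le|W\setminus A(\cJ_0^{**})|-|W\setminus A(\cJ_0)|+2\Delta-\Lambda\eta^t/2\le0 .
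\end{align*}
This proves the claim, and the same holds for $\Phi_B$.

Now let $(\cJ,\cK)$ and $(\cJ',\cK')$ be optimal for $S$ and $S'$. We have $\cK\cap\cK'\subseteq(\cJ\cup\cJ')^*$, so the pair $((\cJ\cup\cJ')^{**},\cK\cap\cK')$ is admissible. By symmetry, so is $(\cJ\cap\cJ',(\cK\cup\cK')^{**})$. Use the first pair for $S\cup S'$ and the second for $S\cap S'$. Adding the claim for $\Phi_A$ to the claim for $\Phi_B$ gives $f_C(S\cup S')+f_C(S\cap S')\le f_C(S)+f_C(S')$.
\end{proof}

\begin{lemma}
\label{lem:gap}
If $j\in C$ then $f_C(T_j)\le4\Delta+8\Lambda$. If $j\notin C$ then $f_C(T_j)\ge\pi N/4$.
\end{lemma}
\begin{proof}
Let $j\in C$. The family $\cJ=\{J\in\cU:j\in J\}=\{\{j\}\}^*$ is closed, and $(\cJ,\cJ)$ is admissible. As $A(\cJ)=X_j$ and $B(\cJ)=Y_j$, the first claim follows from \eqref{eq:sandwich}.

Let $j\notin C$, and let $(\cJ,\cK)$ be admissible. If $\cK$ is empty, then $|Y_j\setminus B(\cK)|=|Y_j|\ge\pi N/2$. Otherwise take $K\in\cK$. Every member of $\cJ$ meets $K$, so $A(\cJ)\subseteq\bigcup_{i\in K}X_i$. Since $|K|\le t$ and $j\notin K$, Lemma~\ref{lem:design} gives $|X_j\setminus A(\cJ)|\ge\pi N/2-\pi N/4$. In both cases \eqref{eq:sandwich} gives the second claim.
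\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $D$ be the distribution of $T_j$ for a uniform $j\in[M]$. Let the target be $f_C$ for a uniformly random $C\subseteq[M]$.

The ratio of the two bounds in Lemma~\ref{lem:gap} is $\Omega(n^{1-\gamma-1/(t+1)})$, which exceeds $n^{1-2\gamma}$ for large $n$. So if $h$ satisfies \eqref{eq:pmac} with $\alpha=n^{1-2\gamma}$ and $\eps=1/4$, then $\{j:h(T_j)<\pi N/4\}$ differs from $C$ in at most $M/4$ indices. For a fixed $h$, Theorem~\ref{thm:chernoff} bounds the probability of this event by $2e^{-M/24}$.

Fix the learner's random bits and the $m\le2^{n^\gamma}$ sampled sets. These are independent of $C$. The output now depends only on the labels, so by Lemma~\ref{lem:submodular} it is one of at most $(n+1)^m$ hypotheses. The learner therefore succeeds with probability at most $2(n+1)^me^{-M/24}$. Since $m\le\sqrt M$, this tends to $0$. Hence for some $C$ the learner succeeds with probability less than $1/2$.
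\end{proof}

\begin{thebibliography}{99}

\bibitem{BH}
M.-F. Balcan and N.~J.~A. Harvey.
Submodular functions: Learnability, structure, and optimization.
\emph{SIAM J. Comput.}, 47(3):703--754, 2018. Preliminary version in STOC 2011.

\bibitem{BHI}
M.-F. Balcan, N.~J.~A. Harvey, and S.~Iwata.
Learning symmetric non-monotone submodular functions.
In \emph{Discrete Optimization in Machine Learning (DISCML)}, 2012.

\bibitem{BCCHZ}
Z.~Bao, D.~Cai, X.~Chen, Y.~He, and C.~Zhang.
Nearly optimal submodular sparsification, with and without cardinality constraints.
arXiv:2606.20777, 2026.

\bibitem{BU}
C.~Berg and S.~Ulfberg.
Symmetric approximation arguments for monotone lower bounds without sunflowers.
\emph{Computational Complexity}, 8(1):1--20, 1999.

\bibitem{CKKL}
M.~Cheraghchi, A.~Klivans, P.~Kothari, and H.~K. Lee.
Submodular functions are noise stable.
In \emph{SODA}, 2012.

\bibitem{CP}
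M.~B. Cohen and R.~Peng.
$\ell_p$ row sampling by Lewis weights.
In \emph{STOC}, 2015.

\bibitem{CIMPS}
R.~Curtin, S.~Im, B.~Moseley, K.~Pruhs, and A.~Samadian.
On coresets for regularized loss minimization.
arXiv preprint, May 2019.

\bibitem{DDSSS}
N.~R. Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh.
On the approximation of submodular functions.
arXiv:1304.4948, 2013.

\bibitem{FL}
D.~Feldman and M.~Langberg.
A unified framework for approximating and clustering data.
In \emph{STOC}, 2011.

\bibitem{FV}
V.~Feldman and J.~Vondr\'ak.
Optimal bounds on approximation of submodular and XOS functions by juntas.
In \emph{FOCS}, 2013.

\bibitem{GHIM}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere.
In \emph{SODA}, 2009.

\bibitem{Jukna}
S.~Jukna.
Combinatorics of monotone computations.
\emph{Combinatorica}, 19(1):65--85, 1999.

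\bibitem{KK}
Y.~Kenneth and R.~Krauthgamer.
Cut sparsification and succinct representation of submodular hypergraphs.
In \emph{ICALP}, 2024. arXiv:2307.09110.

\bibitem{LS}
M.~Langberg and L.~J. Schulman.
Universal $\eps$-approximators for integrals.
In \emph{SODA}, 2010.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{Razborov}
A.~A. Razborov.
Lower bounds for the monotone complexity of some Boolean functions.
\emph{Soviet Math. Dokl.}, 31:354--357, 1985.

\bibitem{Schrijver}
A.~Schrijver.
Matroids and linking systems.
\emph{J. Combin. Theory Ser. B}, 26(3):349--369, 1979.

\bibitem{SF}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: Sampling-based algorithms and lower bounds.
\emph{SIAM J. Comput.}, 40(6):1715--1737, 2011.

\bibitem{Young}
N.~E. Young.
Sequential and parallel algorithms for mixed packing and covering.
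In \emph{FOCS}, 2001.

\end{thebibliography}

\end{document}
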